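# The Quantum Query Complexity of the John Ellipsoid for Sections of Kronecker Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The John ellipsoid of a polytope defined by a Kronecker product of $n\times d$ matrices is the tensor product of the John ellipsoids of the factors. [Li, Song, Yu 2024] used this to approximate it with $\widetilde O(\sqrt{nd})$ quantum row queries. We ask what happens when the polytope is intersected with a linear subspace, for example when the unknown matrix must be symmetric or diagonal. For $m$ factors, sections of dimension $k\ll n$ and constant accuracy, we give an algorithm with $\widetilde O(n^{m/(m+1)}k^{1/(m+1)})$ queries. We prove a matching lower bound, which already holds for Khatri–Rao products. For two factors, symmetry alone raises the complexity from $\widetilde O(\sqrt{nd})$ to $\widetilde\Theta((nd)^{2/3})$, and we locate the codimension at which the jump occurs up to a constant factor. Our main tool is a nearly query-optimal algorithm that lists all solutions of an arbitrary $m$-ary search problem on worst-case inputs.

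## 1 Introduction

Every convex body contains a unique ellipsoid of largest volume, its John ellipsoid [Joh48]. For a polytope $\{x:\|Ax\|_\infty\le1\}$ with $A\in\mathbb R^{n\times d}$, computing this ellipsoid is dual to D-optimal design [Tod16]. It can be approximated by a short sequence of leverage score computations [CCLY19].

Li, Song and Yu [LSY24] combined this iteration with quantum spectral approximation [AG23] to obtain an algorithm with $\widetilde O(\epsilon^{-2}\sqrt{nd})$ row queries. They also studied the *Kronecker polytope*
$$P=\{X\in\mathbb R^{d\times d}: |a_{1,i}^\top Xa_{2,j}|\le1,\ \forall i,j\in[n]\},$$
whose constraint matrix is $A_1\otimes A_2$. It has $n^2$ constraints, but the same number of queries suffices because the problem splits into one problem per factor.

The unknown matrix in a bilinear model is often structured. It is symmetric when it represents a quadratic form. It is diagonal in CP tensor decomposition, where the constraint matrix becomes the Khatri–Rao product. Such a restriction replaces $P$ by a section $P\cap V$, where $V$ is a known subspace of dimension $k$.

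For spectral approximation, passing to a section is free, since inequalities between quadratic forms survive both tensor products and restriction. The John ellipsoid of a section, however, need not be a section of the John ellipsoid. Treating the $n^2$ constraints as unstructured costs $\sqrt{n^2k}$ queries, which is no better than reading the input. We therefore ask:

> *How many quantum queries are needed to approximate the John ellipsoid of a section of a Kronecker polytope?*

We answer this question for constant accuracy, up to logarithmic factors.

### 1.1 Our Results

An inscribed ellipsoid of a $k$-dimensional body is *$\epsilon$-approximate* if its volume is at least $e^{-\epsilon k}$ times the optimum. The lower bounds below assume $d\le n/2$ and $\operatorname{polylog}n\le k\le n/C$ for a constant $C$.

**Theorem 1.1** (Main result, informal version of Theorems 5.5 and 6.4). *Consider $k$-dimensional sections of the polytope defined by $A_1\otimes\cdots\otimes A_m$, where $m\ge2$ is a constant.*

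- *For every section, $\widetilde O((n^mk/\epsilon^4)^{1/(m+1)})$ queries suffice to find an $\epsilon$-approximate John ellipsoid, together with explicit sparse weights.*
- *For every constant $\epsilon>0$, however large, $\widetilde\Omega((n^mk)^{1/(m+1)})$ queries are necessary. This holds for the Khatri–Rao section, where $k=d$, and for some section of each dimension $k\le d^m/\operatorname{polylog}n$.*

Thus the John ellipsoid of a tall Khatri–Rao product is polynomially harder than its spectral approximation, which takes $\widetilde O(\sqrt{nd})$ queries. For two factors we also find where the hardness begins.

**Theorem 1.2** (Two factors, informal version of Proposition 5.6 and Theorem 6.5). *Let $m=2$ and let $\epsilon$ be a small constant. There is an absolute constant $C_0$ for which the following bounds hold.*

| Section | Quantum queries |
|---|---|
| any section of codimension at most $\epsilon k/2$ | $\widetilde O(\sqrt{nd})$ |
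| the worst section of a given codimension at least $C_0\epsilon k$ | $\widetilde\Theta(n^{2/3}k^{1/3})$ |
| symmetric matrices | $\widetilde\Theta((nd)^{2/3})$ |

The upper bound rests on an extension of Grover's algorithm for finding all marked items.

**Theorem 1.3** (Listing, informal version of Theorem 5.3). *Given $m$ lists of length $n$, suppose that at most $K$ tuples with one entry from each list satisfy a known predicate. Then all of them can be found with $\widetilde O((n^mK)^{1/(m+1)})$ queries.*

The solutions may overlap arbitrarily, as the important constraints of a polytope do. The algorithm estimates a randomly signed count of the solutions from a coherent sample of the lists. It does so in superposition over all sign patterns, and one Fourier transform then reveals the whole solution set.

These results concern queries. Under the quantum strong exponential time hypothesis, the running time for general sections cannot be polynomially smaller than $n^{m/2}$ (Proposition 6.6).

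**Roadmap.** Section 2 reviews earlier work, Section 3 collects tools, and Section 4 defines the problem. Section 5 gives the algorithm and Section 6 proves the lower bounds. Section 7 concludes.

## 2 Related Work

### 2.1 John Ellipsoid Computation

The fixed point iteration analyzed in [CCLY19] was accelerated by sampling in [SYYZ22] and by lazy updates in [WY25]. High accuracy is studied in [LYJ+26]. Our outer loop is this iteration. As in [WY25], the weights are represented by the Gram matrices of earlier rounds. Each round uses repeated halving [CLM+15], which [AG23] implemented with Grover search.

### 2.2 Tensor Products

The geometric fact that Löwner and John ellipsoids tensorize appears in [AS06, FH19]. Quantum algorithms for full Kronecker products were given for spectral approximation in [GSZ24] and for the John ellipsoid in [LSY24]. We know of no earlier work on the query complexity of the John ellipsoid of their sections.

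### 2.3 Finding Many Collisions

One marked $m$-tuple can be found with $O(n^{m/(m+1)})$ queries [Amb07, CE05, Tan09], and this is optimal [AS04, BŠ13]. Repeating the search costs a factor $K$, where Theorem 1.3 pays $K^{1/(m+1)}$.

For many collision pairs of a *random* function, lower bounds were proved in [LZ19, HM21]. They were matched by reusable quantum walks in [BCSS23, BLSS25]. We take from [BCSS23] the idea of paying the setup cost only once. Our algorithm covers every arity, predicate and input, but unlike those walks it is not time-efficient. Lemma 6.1 extends the argument of [HM21] from pairs to $m$-tuples.

The listing algorithm combines Fourier sampling [BV97] with quantum mean estimation [Hei02, Mon15]. A combination of this kind was used for multivariate mean estimation in [CHJ22].

## 3 Preliminary

### 3.1 Notations

The number of factors $m$ is a constant, and $N=n^m$. Tuples are written $t=(t_1,\dots,t_m)\in[n]^m$. The entrywise product is $\circ$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide factors polylogarithmic in $n$, $1/\epsilon$ and the inverse failure probability. We write $\widetilde M=(1\pm\epsilon)M$ for $(1-\epsilon)M\preceq\widetilde M\preceq(1+\epsilon)M$.

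### 3.2 Leverage Score

For $M\succeq0$, let
$$g_M(b)=\sup\{(b^\top x)^2:x^\top Mx\le1\}.$$
This equals $b^\top M^+b$ if $b$ is in the range of $M$, and is infinite otherwise. Given vectors $b_t\in\mathbb R^k$ and an index set $S$, put $M_S=\sum_{t\in S}b_tb_t^\top$ and $\sigma_t(S)=g_{M_{S\cup\{t\}}}(b_t)$.

**Fact 3.1.** *The score $\sigma_t(S)$ lies in $[0,1]$ and does not increase as $S$ grows. Moreover,*
$$\sum_{t\in S}\sigma_t(S)\le k,\qquad \sigma_t(S)\le\min\{1,g_{M_S}(b_t)\}\le2\sigma_t(S).$$

The last two inequalities hold because, with $g=g_{M_S}(b_t)$, the score is $g$ for $t\in S$ and $g/(1+g)$ for $t\notin S$.

**Lemma 3.2** (Leverage score sampling, [SS11, CLM+15]). *Let $u_t\ge\sigma_t(S)$ and $p_t=\min\{1,C\epsilon^{-2}u_t\log(2k/\eta)\}$, where $C$ is a large absolute constant. Keep each $t\in S$ independently with probability $p_t$. With probability at least $1-\eta$, we have $\sum_{t\text{ kept}}p_t^{-1}b_tb_t^\top=(1\pm\epsilon)M_S$.*

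### 3.3 Tools from Quantum Computing

The OR of $r$ bits can be computed with error probability $\xi$ using $O(\sqrt r\log(1/\xi))$ queries [Gro96]. We need two further tools.

**Lemma 3.3** (Amplitude estimation, Theorem 12 of [BHMT02]). *Suppose that a given qubit of a state is $1$ with probability $p$. One copy of the state and $O(R)$ controlled reflections about it give, with probability at least $8/\pi^2$, an estimate of $p$ with error at most $2\pi\sqrt p/R+\pi^2/R^2$.*

Let $H$ be a uniformly random function into $G=\mathbb F_2^{\log_2q}$. A *database* has one cell with basis $G\cup\{\bot\}$ for each point of the domain. All cells start at $\bot$. Put
$$v=|\bot\rangle-q^{-1/2}\sum_{y\in G}|y\rangle,\qquad \mathsf S=I-vv^\top.$$
For a character $\chi$ of $G$, let $O_\chi$ multiply $|y\rangle$ by $\chi(y)$ and fix $|\bot\rangle$.

**Lemma 3.4** (Compressed oracle, [Zha19], in the formulation of [HM21]). *Queries to $H$ are simulated perfectly by applying $\mathsf SO_\chi\mathsf S$ to the queried cell, where $\chi$ is the content of the answer register in the Fourier basis. Moreover:*

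- *After $T$ queries, at most $T$ cells differ from $\bot$.*
- *(Lemma 5 of [Zha19].) Suppose the algorithm outputs $\ell$ distinct points with claimed values. Let $p$ be the probability that the output satisfies a given condition and agrees with $H$. Define $p'$ in the same way with the measured database in place of $H$. Then $\sqrt p\le\sqrt{p'}+\sqrt{\ell/q}$.*

## 4 Problem Formulation

### 4.1 Sections of Kronecker Polytopes

The input consists of matrices $A_1,\dots,A_m\in\mathbb R^{n\times d}$ of full column rank, with rows $a_{j,i}^\top$. A query is the unitary $|j,i,z\rangle\mapsto|j,i,z\oplus a_{j,i}\rangle$. Other operations are free.

**Definition 4.1** (Section). Let $V\subseteq(\mathbb R^d)^{\otimes m}$ be a known subspace with orthonormal basis $U\in\mathbb R^{d^m\times k}$. Put
$$c_t=U^\top(a_{1,t_1}\otimes\cdots\otimes a_{m,t_m}),\qquad P_V=\{x\in\mathbb R^k:|c_t^\top x|\le1,\ \forall t\in[n]^m\}.$$
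The *Khatri–Rao section* has $V=\operatorname{span}\{e_i^{\otimes m}:i\in[d]\}$, so that $c_t=a_{1,t_1}\circ\cdots\circ a_{m,t_m}$.

### 4.2 Approximate Solution

For $Q\succ0$, the ellipsoid $E(Q)=\{x:x^\top Q^{-1}x\le1\}$ has volume proportional to $\sqrt{\det Q}$. It lies in $P_V$ exactly when $c_t^\top Qc_t\le1$ for all $t$. We then call $Q$ *feasible*.

**Definition 4.2** (Approximate John ellipsoid). The ellipsoid $E(Q)$ is *$\epsilon$-approximate* if $Q$ is feasible and $\ln\det Q\ge\ln\det Q'-2\epsilon k$ for every feasible $Q'$.

For weights $w\in\mathbb R^N_{\ge0}$, let $M(w)=\sum_tw_tc_tc_t^\top$ and $f_t(w)=c_t^\top M(w)^{-1}c_t$.

**Definition 4.3** (Approximate solution, [CCLY19]). The vector $w$ is a *$(1+\epsilon)$-approximate solution* if $\sum_tw_t=k$ and $f_t(w)\le1+\epsilon$ for all $t$.

**Lemma 4.4** ([CCLY19]). *Let $w$ be a $(1+\epsilon)$-approximate solution and $Q=M(w)^{-1}/(1+\epsilon)$. Then $E(Q)$ is $\epsilon$-approximate and $P_V\subseteq\sqrt{(1+\epsilon)k}\,E(Q)$.*

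*Proof.* Feasibility is immediate. Every feasible $Q'$ has $\operatorname{tr}(Q'M(w))\le k$, so $\det Q'\le\det M(w)^{-1}$ by the AM–GM inequality. Every $x\in P_V$ has $x^\top M(w)x\le k$. ∎

Our algorithm outputs the weights explicitly. Our lower bounds hold even for algorithms that output only $Q$, with success probability $2/3$.

## 5 Main Algorithm

We first develop the listing algorithm. We then use it for spectral approximation and run the fixed point iteration. This section allows $m=1$.

### 5.1 Quantum Listing

For an integer $r\le n$, define
$$|\psi_j\rangle=\frac1{\sqrt n}\sum_{i=1}^n|i\rangle|a_{j,i}\rangle,\qquad|\Psi\rangle=\bigotimes_{j=1}^m|\psi_j\rangle^{\otimes r}.$$
Preparing $|\Psi\rangle$ takes $mr$ queries. As with quantum walks [Amb07], reflecting about the state is cheaper.

**Lemma 5.1** (Reflection). *The controlled reflection about $|\Psi\rangle$ can be implemented with error $\xi$ in norm using $O(\sqrt r\log(1/\xi))$ queries.*

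*Proof.* Each of the $mr$ registers has a projector onto its own state $|\psi_j\rangle$. These projectors commute. Index their joint eigenspaces by $z\in\{0,1\}^{mr}$, so that $z=0$ is the span of $|\Psi\rangle$.

Two row queries give one coherent query to a bit of $z$: undo the preparation of that register, test for zero, and redo the preparation. Compute $\mathrm{OR}(z)$ with error probability $\xi^2/4$, apply a controlled sign, and uncompute. The circuit preserves each eigenspace and has error at most $\xi$ on it. The eigenspaces are orthogonal, so the same bound holds on superpositions. ∎

**Lemma 5.2** (Mean estimation, variant of [Hei02, Mon15]). *Let $X$ be a known real function of the outcome of measuring $|\Psi\rangle$, with $\mathbb EX^2\le\rho^2$ for a known $\rho\ge1$. Then $\mathbb EX$ can be estimated within $1/4$ with probability $1-\xi$. This uses $\operatorname{polylog}(\rho/\xi)$ copies of $|\Psi\rangle$ and $\rho\operatorname{polylog}(\rho/\xi)$ reflections about it. The circuit depends on $X$ only through gates that make no queries.*

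*Proof.* Let $h_0=\lceil\log_2(8\rho^2)\rceil$. Discarding the values with $|X|>2^{h_0}$ changes the mean by at most $\rho^2/2^{h_0}\le1/8$. Put $I_0=(0,1]$ and $I_h=(2^{h-1},2^h]$ for $h\ge1$. The remaining mean is $\sum_{h=0}^{h_0}2^h(p_h^+-p_h^-)$, where
$$p_h^\pm=2^{-h}\,\mathbb E\big[|X|\cdot\mathbf 1[\pm X\in I_h]\big]\le4^{1-h}\rho^2.$$

A rotation controlled by the registers of $|\Psi\rangle$ sets an extra qubit to $1$ with probability $p_h^\pm$. By Lemma 3.3, we can estimate $2^hp_h^\pm$ within $4\pi\rho/R+16\pi^2\rho^2/R^2$. For $R=\lceil400\rho(h_0+1)\rceil$, these errors sum to less than $1/8$. Taking medians of repetitions gives the success probability. ∎

A *listing call* submits a Boolean predicate $\phi$. It receives every *marked* tuple, meaning every $t$ with $\phi(t,a_{1,t_1},\dots,a_{m,t_m})=1$, together with its $m$ rows.

**Theorem 5.3** (Quantum listing). *Consider a randomized procedure that accesses the input through at most $J$ adaptive listing calls. Suppose that, with probability at least $1-\eta$, every call marks at most $K$ tuples, where $K\ge1$. Then a quantum algorithm simulates the procedure with the following guarantees.*

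- *It makes $\widetilde O((n^mJ^2K)^{1/(m+1)})$ queries.*
- *Its error in total variation distance is $O(\eta)$.*

*Proof.* If $J^2K>n$, read the whole input. Otherwise let $r=\lceil(n^mJ^2K)^{1/(m+1)}\rceil$, so that $J^2K\le r\le n$. Consider one call, with marked set $\mathcal M$ of size at most $K$.

**A signed count.** Let $\nu_{j,i}$ be the number of copies of $|\psi_j\rangle$ that show index $i$ when $|\Psi\rangle$ is measured. For $s\in\{\pm1\}^N$, define
$$Y_t=(n/r)^m\prod_{j=1}^m\nu_{j,t_j},\qquad X_s=\sum_{t\in\mathcal M}s_tY_t.$$
A tuple contributes only if all its rows are present in the registers. Hence $X_s$ can be evaluated without queries.

The $m$ lists are sampled independently, with $\mathbb E\nu_{j,i}=r/n$ and $\mathbb E\nu_{j,i}^2\le2r/n$. Therefore
$$\mathbb EX_s=\sum_{t\in\mathcal M}s_t,\qquad\sum_{t\in\mathcal M}\mathbb EY_t^2\le\tau^2:=K(2n/r)^m.$$

Let $F(s)=(\mathbb EX_s^2)^{1/2}$ and choose $s$ uniformly. The cross terms cancel, however the marked tuples overlap, so $\mathbb E_sF(s)^2\le\tau^2$. The function $F$ depends only on the signs of marked tuples, and flipping $s_t$ changes it by at most $2(\mathbb EY_t^2)^{1/2}$. McDiarmid's inequality gives
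$$\Pr_s[F(s)>\rho]\le\xi,\qquad\text{where }\rho=\tau\big(1+\sqrt{2\ln(1/\xi)}\big).$$

**Recovering the marked set.** Prepare the uniform superposition over $z\in\{0,1\}^N$, and write $s_t=1-2z_t$. Run Lemma 5.2 coherently for $X_s$ and round the estimate to an integer $y$. With exact reflections, $y=\sum_{t\in\mathcal M}s_t$ except on a component of squared norm at most $2\xi$.

Multiply by $\mathrm i^{-y}$, where $\mathrm i^2=-1$, and reverse the estimation circuit. For the correct value of $y$,
$$\mathrm i^{-y}=\mathrm i^{-|\mathcal M|}(-1)^{\sum_{t\in\mathcal M}z_t}.$$
So the resulting state is within $2\sqrt{2\xi}$ of the state in which $|z\rangle$ has this phase and all other registers are restored. In particular, the copies of $|\Psi\rangle$ are restored. A Hadamard transform on the $z$ register now gives the indicator vector of $\mathcal M$. We read the corresponding rows with at most $mK$ queries, and abort if more than $K$ tuples appear.

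**Cost and error.** The copies of $|\Psi\rangle$ are prepared once and serve all calls. The number of queries is
$$\widetilde O(r+J\tau\sqrt r+JK)=\widetilde O\big(r+\sqrt{n^mJ^2K}\;r^{(1-m)/2}\big)=\widetilde O(r),$$
where the first step uses the definition of $\tau$ and $JK\le r$, and the second uses the choice of $r$.

The errors of the calls and of the reflections in Lemma 5.1 add. Taking each error parameter to be a sufficiently large constant power of $\eta/n$ makes their sum at most $\eta$. Executions that mark too many tuples contribute a further $O(\eta)$. ∎

### 5.2 Spectral Approximation by Listing

**Lemma 5.4** (Repeated halving, variant of [CLM+15, AG23]). *Let each $b_t\in\mathbb R^k$ be a known function of $t$ and its $m$ rows, and let $\epsilon\le1/2$. There is a procedure with $O(\log(N/\eta))$ listing calls such that, with probability at least $1-\eta$:*

- *Each call marks $\widetilde O(k/\epsilon^2)$ tuples.*
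- *It returns $\lambda\ge0$, supported on listed tuples, with $\sum_t\lambda_tb_tb_t^\top=(1\pm\epsilon)\sum_tb_tb_t^\top$.*

*Proof.* Let $L$ be a sufficiently large integer of order $\log(N/\eta)$, and let $S_0=[n]^m$. Let $S_{h+1}$ be the union of $L$ independent random subsets of $S_h$, each keeping every element independently with probability $1/(2L)$. An element survives each level with probability at most $1/2$. Hence $S_L$ is empty except with probability $N2^{-L}$.

For one such random subset $S'\subseteq S_h$,
$$\mathbb E\sum_{t\in S_h}\sigma_t(S')=2L\,\mathbb E\sum_{t\in S'}\sigma_t(S')\le2Lk,$$
where the first step holds because $\sigma_t(S')$ is independent of the event $t\in S'$, and the second is Fact 3.1. By Markov's inequality and monotonicity, except with probability $2^{-L}$,
$$\sum_{t\in S_h}\sigma_t(S_{h+1})\le4Lk.\tag{1}$$

Start with $\widetilde M_L=0$ and proceed from $h=L-1$ down to $0$. Given $\widetilde M_{h+1}=(1\pm\epsilon)M_{S_{h+1}}$, put $u_t=\min\{1,2g_{\widetilde M_{h+1}}(b_t)\}$. Fact 3.1 gives
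$$\sigma_t(S_h)\le u_t\le8\sigma_t(S_{h+1}).$$
Define $p_t$ as in Lemma 3.2, with failure probability $2^{-L}$. Draw independent uniform numbers $\zeta_t\in[0,1]$, and list all $t\in S_h$ with $\zeta_t<p_t$. This is one listing call, and it yields $\widetilde M_h=(1\pm\epsilon)M_{S_h}$.

By Eq. (1) and a Chernoff bound, the call marks $\widetilde O(k/\epsilon^2)$ tuples except with probability $2^{-L}$. A union bound over the levels completes the proof. ∎

### 5.3 Approximation Guarantee

**Algorithm 1** (John ellipsoid of a section).

1. Set $\delta=\epsilon/10$, $T=\lceil\ln(2N)/\ln(1+\delta)\rceil$ and $u^{(1)}_t=k/N$.
2. For $h=1,\dots,T$:
   - Apply Lemma 5.4 with accuracy $\delta$ to $b_t=(u_t^{(h)})^{1/2}(c_t,1)\in\mathbb R^{k+1}$, obtaining $\lambda$.
   - Store $w^{(h)}=\lambda\circ u^{(h)}$ and $M(w^{(h)})$.
   - Define implicitly $u^{(h+1)}_t=u^{(h)}_tf_t(w^{(h)})$.
3. Return $\bar w=\frac1T\sum_hw^{(h)}$, rescaled to have sum $k$.

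**Theorem 5.5** (Upper bound). *For every section and every $\epsilon\in(0,1)$, Algorithm 1 has a quantum implementation with the following guarantees.*

- *It outputs a $(1+\epsilon)$-approximate solution $w$ with $\widetilde O(k/\epsilon^3)$ nonzero entries, and the matrix $M(w)$.*
- *It makes $\widetilde O((n^mk/\epsilon^4)^{1/(m+1)})$ queries.*
- *It fails with probability at most $1/\operatorname{poly}(n)$.*

*Proof.* Given the stored matrices, $u^{(h)}_t$ is a known function of $c_t$, so Lemma 5.4 applies. There are $J=\widetilde O(1/\epsilon)$ listing calls, with $K=\widetilde O(k/\epsilon^2)$. This bounds the support, and Theorem 5.3 bounds the queries.

Condition on the success of all rounds. The two diagonal blocks of the spectral approximation give
$$M(w^{(h)})\succeq(1-\delta)M(u^{(h)}),\qquad\sum_tw_t^{(h)}\le(1+\delta)\sum_tu_t^{(h)}.$$
By induction, $u^{(h)}_t>0$ whenever $c_t\ne0$, and all these matrices are invertible. The numbers $u_t^{(h)}f_t(u^{(h)})$ are leverage scores. Hence
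$$u_t^{(h+1)}\le\frac1{1-\delta}\le2,\qquad\sum_tu_t^{(h+1)}\le\frac k{1-\delta},\qquad\sum_t\bar w_t\le\frac{1+\delta}{1-\delta}\,k.$$

For $c_t\ne0$, the function $\ln f_t$ is convex (Lemma 3.4 of [CCLY19]). Therefore
$$\ln f_t(\bar w)\le\frac1T\sum_{h=1}^T\ln f_t(w^{(h)})=\frac1T\ln\frac{u_t^{(T+1)}}{u_t^{(1)}}\le\frac{\ln(2N)}T\le\ln(1+\delta),$$
where the first step is Jensen's inequality, the second telescopes, the third uses $u_t^{(T+1)}\le2$, and the last uses the choice of $T$. After rescaling, $f_t(w)\le(1+\delta)^2/(1-\delta)\le1+\epsilon$. ∎

For $m=1$ this is the query bound of [LSY24]. Their product construction also covers sections of small codimension.

**Proposition 5.6** (Small codimension). *If $\epsilon\in(0,1)$ and $d^m-k\le\epsilon k/2$, then $\widetilde O(\epsilon^{-2}\sqrt{nd})$ queries suffice to find a $(1+\epsilon)$-approximate solution.*

*Proof.* Apply Theorem 5.5 to each factor with accuracy $\epsilon/(5m)$, and let $w$ be the tensor product of the resulting weights. Its sum is $d^m$. In the full space, $f_t(w)$ factors and is at most $(1+\epsilon/(5m))^m\le1+\epsilon/4$.

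Restriction to $V$ cannot increase $f_t(w)$, by the supremum formula for $g_M$. After rescaling $w$ to have sum $k$, the bound becomes $(1+\epsilon/4)(1+\epsilon/2)\le1+\epsilon$. ∎

## 6 Lower Bounds

Let $m\ge2$. We show that finding many zero-sums in random lists is hard, and then reduce this task to the John ellipsoid.

### 6.1 Finding Many Zero-Sums

Let $H:[m]\times[n_0]\to G=\mathbb F_2^{\log_2q}$ be uniformly random. We call $(j,i)$ an *item* of list $j$, and $H(j,i)$ its *label*. A tuple $t\in[n_0]^m$ is a *zero-sum* if $\sum_jH(j,t_j)=0$. Two tuples are *disjoint* if they share no item.

**Lemma 6.1.** *Let $1\le K\le q/(100m)$. Suppose that a $T$-query algorithm outputs $K$ pairwise disjoint zero-sums and their labels with probability at least $1/2$. Then $T=\Omega((K^2q)^{1/(m+1)})$.*

*Proof.* We use Lemma 3.4. Let $\nu$ be the largest number of pairwise disjoint zero-sums recorded in the database. Let $\alpha_{h,i}$ be the norm of the component with $\nu\ge i$ after $h$ queries.

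Fix a basis state of the algorithm's registers and the contents of all cells except the queried one. Let $\nu_0$ be the value of $\nu$ when that cell holds $\bot$. Then $\nu=\nu_0+1$ for some set $Y$ of labels in the cell, and $\nu=\nu_0$ otherwise. Every element of $Y$ is a sum of $m-1$ recorded labels, so $|Y|\le T^{m-1}$.

Let $\Pi$ project onto the labels in $Y$. Then
$$\|\Pi\,\mathsf SO_\chi\mathsf S\,(I-\Pi)\|\le2\|[\mathsf S,\Pi]\|=2\|\Pi v\|\,\|(I-\Pi)v\|\le3\sqrt{T^{m-1}/q}=:\gamma,$$
where the first step holds because $O_\chi$ commutes with $\Pi$, the second uses $\mathsf S=I-vv^\top$, and the third uses $\|\Pi v\|^2=|Y|/q$ and $\|v\|^2=2$.

A query moves amplitude from $\nu<i$ to $\nu\ge i$ only when $\nu_0=i-1$. The subspaces just fixed are orthogonal and invariant under the query, so
$$\alpha_{h+1,i}\le\alpha_{h,i}+\gamma\,\alpha_{h,i-1}.$$
It follows that $\alpha_{T,K}\le\binom TK\gamma^K\le(\mathrm eT\gamma/K)^K$. Lemma 3.4 gives $\alpha_{T,K}\ge\sqrt{1/2}-1/10>1/2$. Hence $\mathrm eT\gamma/K\ge1/2$, which is the claim. ∎

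### 6.2 Reading Zero-Sums from an Ellipsoid

An approximate ellipsoid may be inaccurate in many directions. We therefore let each zero-sum shrink a whole block of coordinates, and recover the tuples with an error-correcting code.

Given integers $n_0$ and $B$, let $q$ be the power of two for which
$$\mu:=n_0^m/q\in(B/800,\,B/400].$$
This is the expected number of zero-sums. A *mask* is a known set of *active* items. Put $c_m=10^{-6}/m$.

**Definition 6.2** (Encoding). Fix $V$ and $\epsilon$. An *encoding* consists of $B$ disjoint *blocks* of $D$ coordinates in $[k]$, numbers $\kappa_i>0$ for $i\in[k]$, a number $\beta\in(0,1)$, and an input $A_1,\dots,A_m$ for each $H$ and each mask. Each zero-sum is assigned a block, depending only on the tuple and its labels. A block is *occupied* if it is assigned to a zero-sum whose items are all active. We require:

1. Given the mask, each row of each factor depends on the label of at most one known item.
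2. The expected number of ordered pairs of disjoint zero-sums assigned to the same block is at most $2\mu^2/B$.
3. Every feasible $Q$ has $Q_{ii}\le\kappa_i$ for all $i$. On each occupied block, the average of $Q_{ii}/\kappa_i$ is at most $\beta$.
4. Let $Q_0$ be diagonal, with entries $\beta\kappa_i$ on occupied blocks and $\kappa_i$ elsewhere. Then $Q_0/(1+\epsilon)$ is feasible.
5. We have $3\epsilon k\le c_mBD\ln(1/\beta)$.

**Lemma 6.3** (Reduction). *Suppose there is an encoding with $n_0\le n$ and $C_1\le B\le n_0/C_1$, where $C_1=C_1(m)$ is sufficiently large. Then finding an $\epsilon$-approximate John ellipsoid of $P_V$ requires $\Omega((n_0^mB)^{1/(m+1)}/\log^2n)$ queries.*

*Proof.* Suppose that an algorithm does this with $T$ queries. By condition 1, each costs two queries to $H$.

**Detecting occupied blocks.** Given an $\epsilon$-approximate $Q$, declare a block occupied if its average of $Q_{ii}/\kappa_i$ is at most $\beta$. By condition 3, every occupied block is declared. If $F$ other blocks are declared, then
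$$\ln\det Q_0-3\epsilon k\le\ln\det Q\le\sum_i\ln Q_{ii}\le\ln\det Q_0-FD\ln(1/\beta),$$
where the first step uses condition 4 and Definition 4.2, the second is Hadamard's inequality, and the third uses condition 3 and AM–GM on each declared block. Condition 5 gives $F\le c_mB$.

Repeat the algorithm $O(\log n)$ times and take a majority vote for each block. Except with probability $1/n^2$, at least $60\%$ of the runs succeed. In that case, a block with a wrong majority is misclassified by successful runs amounting to at least $10\%$ of all runs. Hence at most $10c_mB$ blocks are wrong.

**Many zero-sums are isolated.** Two zero-sums *conflict* if they share an item or a block. A zero-sum with no conflict is *isolated*. The events that distinct tuples are zero-sums are pairwise independent. By Chebyshev's inequality, there are at least $\mu/2$ zero-sums except with probability $4/\mu$.

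By condition 2, the expected number of ordered conflicting pairs is at most
$$m\mu^2/n_0+2\mu^2/B\le\mu/100.$$
Their number exceeds $\mu/4$ with probability at most $0.04$. So, with probability at least $0.9$, there are at least $\mu/4$ isolated zero-sums.

**Recovering the tuples.** By the Gilbert–Varshamov bound, there is a code $\mathrm{Enc}:[n_0]\to\{0,1\}^{L_0}$ with $L_0=O(\log n)$ and distance at least $L_0/3$. For each $j\in[m]$ and $h\in[L_0]$, run the detection procedure with the mask that deactivates exactly the items $(j,i)$ with $\mathrm{Enc}(i)_h=0$.

The block of an isolated zero-sum $t$ is then occupied exactly when $\mathrm{Enc}(t_j)_h=1$. Each block thus receives $m$ words. Decoding them to nearest codewords gives one candidate tuple per block.

With high probability there are at most $10c_mBmL_0$ wrong bits in total. Decoding the block of an isolated zero-sum fails only if that block receives at least $L_0/6$ wrong bits. This happens for at most $60mc_mB\le\mu/8$ blocks. So, with probability at least $1/2$, the candidates include $K=\lfloor\mu/8\rfloor$ pairwise disjoint zero-sums. We find such a family by reading the labels of all candidates, using $mB$ queries.

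Since $q\ge n_0^2/\mu\ge100mK$, Lemma 6.1 gives
$$O(T\log^2n)+mB\ge\Omega\big((\mu^2q)^{1/(m+1)}\big)=\Omega\big(B\,(n_0/B)^{m/(m+1)}\big).$$
For large $C_1$, the term $mB$ is at most half of the right side. ∎

Under the hypotheses of this lemma, $B\le q\le n^m$. We use this in both constructions below.

### 6.3 Khatri–Rao Products

**Theorem 6.4** (Lower bound). *Fix $m\ge2$ and any $\epsilon>0$. There is a constant $C$ such that the following holds whenever $d\le n/2$ and $C\log n\le k\le n/C$. Finding an $\epsilon$-approximate John ellipsoid requires $\widetilde\Omega((n^mk)^{1/(m+1)})$ queries:*

- *for the Khatri–Rao section, where $k=d$;*
- *for some coordinate subspace of dimension $k$, provided that $k\le d^m/(C\log^{m-1}n)$.*

*Proof.* We start with the Khatri–Rao section.

**Parameters.** Let $R$ be a constant power of two with $\ln(R/2)\ge3\cdot2^m\epsilon/c_m$, and let $\Gamma=\mathbb F_2^{\log_2R}$. Let $L=\Theta(\log n)$ be a power of two with $n^mR\,\mathrm e^{-L/(3R)}<1$, and put $\theta=2L/R\ge1$.

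By Chernoff and union bounds, there are linear maps $\varphi_1,\dots,\varphi_L:G\to\Gamma$ such that
$$|\{h:\varphi_h(y)=\gamma\}|\le\theta\qquad\text{for all }y\ne0\text{ and }\gamma\in\Gamma.\tag{2}$$
Let $W$ be an $L\times L$ Hadamard matrix whose first row consists of ones. Put
$$\Lambda=\{(h,z)\in[L]\times\Gamma^m:z_1+\dots+z_m=0\},\qquad D=|\Lambda|=LR^{m-1}.$$

Let $b=\lfloor(k/D)^{1/m}\rfloor$ and $B=b^m$, so that $k/2^m\le BD\le k$. Let $n_0$ be the largest multiple of $b$ not exceeding $n/(2LR)$. Since $D\ge LR$, a large $C$ ensures $n_0\ge n/(4LR)$ and $C_1\le B\le n_0/C_1$.

**The input.** Each $\pi\in[b]^m$ has a block $\{\pi\}\times\Lambda$. The remaining $k-BD$ coordinates are spare. Split each list into $b$ equal groups. Assign a zero-sum to the block that records the groups of its items.

An active item of list $j$, with group $p$ and label $y$, contributes to $A_j$ one row for each $(s,\gamma)\in[L]\times\Gamma$. This row vanishes on the spare coordinates, and its entry at $(\pi,h,z)$ is
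$$W_{s,h}\cdot\mathbf 1[\pi_j=p]\cdot\mathbf 1[z_j=\varphi_h(y)+\gamma].\tag{3}$$
Inactive items contribute zero rows. For each $i\in[d]$, add the fixed row $\sqrt\theta\,e_i$ to $A_1$ and the fixed row $e_i$ to every other factor. Pad to $n$ rows with zeros. Set $\kappa_i=1/\theta$ and $\beta=\theta/L=2/R$.

**Verification.** Conditions 1 and 5 hold by construction. Condition 2 holds because $n_0^{2m}/B$ ordered pairs of tuples have the same groups, and two distinct tuples are both zero-sums with probability $q^{-2}$.

A product involving a fixed row has at most one nonzero entry, of magnitude at most $\sqrt\theta$. Every vector $\sqrt\theta\,e_i$ occurs, so every feasible $Q$ has $Q_{ii}\le\kappa_i$.

A product of item rows with labels $y_j$ and shifts $\gamma_j$ lies in one block. Its squared norm is
$$\Big|\Big\{h:\varphi_h\Big(\sum_jy_j\Big)=\sum_j\gamma_j\Big\}\Big|.$$
This is at most $L$. By Eq. (2), it is at most $\theta$ unless the items form a zero-sum. The entries of $Q_0$ are $1/L$ on occupied blocks and $1/\theta$ elsewhere, so $Q_0$ is feasible. This proves condition 4.

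For an active zero-sum, take all shifts with $\sum_j\gamma_j=0$, all $s_1\in[L]$, and $s_2=\dots=s_m=1$. This gives $D$ constraint vectors of squared norm $L$ in its block. Different shifts give disjoint supports. For equal shifts, different values of $s_1$ give orthogonal sign patterns. The vectors therefore form an orthogonal basis of the block. Summing their constraints gives $L\sum_iQ_{ii}\le D$ over the block, which completes condition 3.

Lemma 6.3 now applies, with $n_0=\Omega(n/\log n)$ and $B=\Omega(k/\log n)$.

**Other dimensions.** Under the second hypothesis, $bD\le(kD^{m-1})^{1/m}\le d/2$ and $k\le(d/2)^m$. Give each factor the coordinates $[b]\times\Lambda$, followed by at least $d/2$ extra coordinates. An item row has entry (3) at $(p',h,z)$, with $\mathbf 1[p'=p]$ in place of $\mathbf 1[\pi_j=p]$. It vanishes on the extra coordinates.

Let $V$ be spanned by the tensors $e_{(\pi_1,\lambda)}\otimes\cdots\otimes e_{(\pi_m,\lambda)}$ for $\pi\in[b]^m$ and $\lambda\in\Lambda$, together with $k-BD$ basis tensors that use only extra coordinates. Products of item rows give the same constraints as before. Products involving fixed rows still have at most one nonzero coordinate in $V$, of magnitude at most $\sqrt\theta$, and they include every $\sqrt\theta\,e_i$. The verification is unchanged. ∎

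### 6.4 Symmetric Matrices and the Codimension Threshold

For unit vectors $a$ and $b$, the symmetric part of $ab^\top$ has squared Frobenius norm $(1+\langle a,b\rangle^2)/2$. Equal vectors thus give longer constraints than nearly orthogonal ones. This gap is enough for an encoding.

**Theorem 6.5** (Two factors). *Let $m=2$ and $C_0=10^9$, and fix $\epsilon\in(0,1/C_0]$. There is a constant $C$ such that the following holds whenever $d\le n/2$ and $C\log^4n\le k\le n/C$. Finding an $\epsilon$-approximate John ellipsoid requires $\widetilde\Omega(n^{2/3}k^{1/3})$ queries:*

- *for the subspace of symmetric matrices, where $k=d(d+1)/2$;*
- *for some subspace of dimension $k$, provided that $d^2-k\ge C_0\epsilon k$.*

*Proof.* **The subspace.** Put $d'=d$ in the first case and $d'=\lfloor\sqrt{\min\{k,d^2-k\}}\rfloor$ in the second. In both cases $d'^2\ge C_0\epsilon k/4$.

Let $V$ be spanned by the symmetric matrices supported on the corner $[d']\times[d']$ and by $k-d'(d'+1)/2$ matrix units $E_{ij}$ outside the corner. No such units are needed in the first case. Enough exist in the second, since $d'^2\le k\le d^2-d'^2$.

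The basis of $V$ consists of the off-diagonal elements $(E_{ij}+E_{ji})/\sqrt2$, the diagonal elements $E_{ii}$, and the outside units. Set $\kappa=2$ on the off-diagonal elements and $\kappa=1$ on the others.

**The blocks.** Let $\ell=\Theta(\log n)$ have a sufficiently large constant, so that in particular $1/(\ell-1)\le\epsilon$. For large $C$ we have $d'\ge2\ell^2$. Choose a prime $p\in[d'/(2\ell),d'/\ell]$, so that $p\ge\ell$, and identify $[\ell]\times\mathbb F_p$ with a subset of $[d']$.

Any two of the $B=p^2$ *lines* $\{(x,\alpha x+\alpha'):x\in[\ell]\}$ share at most one point. The block of a line consists of the $D=\binom\ell2$ off-diagonal basis elements with both indices on the line. The blocks are disjoint, and $BD\ge d'^2/16$. With $\beta=\ell/(2(\ell-1))\le2/3$, condition 5 follows from
$$3\epsilon k\le12d'^2/C_0\le192BD/C_0\le c_2BD\ln(3/2).$$

**The input.** Let $\mathcal S$ be a 4-wise independent family of $O(\ell^2)$ sign vectors in $\{\pm1\}^\ell$ [ABI86], and let $n_0=\lfloor n/(2|\mathcal S|)\rfloor$. Since $\ell^2\le B\le k/D$, a large $C$ ensures $C_1\le B\le n_0/C_1$.

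Assign a line to each label, using each line at most $2q/B$ times. A zero-sum is now a pair of items with equal labels, and we assign it the block of that label's line. The labels of two disjoint zero-sums are independent and uniform, so condition 2 holds.

Choose vectors $x(y)\in\{\pm1\}^\ell$ for $y\in G$ such that
$$|\langle s\circ x(y),\,s'\circ x(y')\rangle|\le\sqrt\epsilon\,\ell\qquad\text{for all }y\ne y'\text{ and }s,s'\in\mathcal S.$$
They exist by Hoeffding's inequality, since $2q^2|\mathcal S|^2\mathrm e^{-\epsilon\ell/2}<1$.

An active item with label $y$ contributes the unit rows $\ell^{-1/2}s\circ x(y)$ for $s\in\mathcal S$, placed on the line of $y$. Inactive items contribute zero rows. Both factors also contain $e_1,\dots,e_d$ and are padded with zeros. Condition 1 holds.

**Condition 3.** The pairs $(e_i,e_j)$ give the bounds $\kappa$ on the diagonal of $Q$. Suppose that the block of a line $\mathcal L$ is occupied through the label $y$. Let $a$ be a uniformly random row associated with $y$. It occurs in both factors. For every $X\in V$, 4-wise independence gives
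$$\mathbb E(a^\top Xa)^2=\frac1{\ell^2}\Big(\sum_{i\in\mathcal L}X_{ii}\Big)^2+\frac4{\ell^2}\sum_{i<j\text{ in }\mathcal L}X_{ij}^2.$$
So the constraint vector $c$ of the pair $(a,a)$ satisfies $\mathbb Ecc^\top\succeq(2/\ell^2)\Pi$, where $\Pi$ projects onto the block. Every feasible $Q$ therefore has $\operatorname{tr}(\Pi Q)\le\ell^2/2=2\beta D$, as required.

**Condition 4.** Let $a$ and $b$ be nonzero rows of the two factors. Their constraint vector $c$ has $\|c\|\le1$. There are three cases.

- One of the rows is $e_i$ with $i>d'$, or $a=b=e_i$. Then $c$ is supported where $Q_0$ has entries $1$.
- Both are item rows with the same label. Then $c$ is supported on the diagonal elements and an occupied block. The entries of $Q_0$ there are at most $\ell/(\ell-1)\le1+\epsilon$.
- In every other case, both rows are supported on $[d']$ and $\langle a,b\rangle^2\le\epsilon$. For two rows on the same line, this is the choice of $x(y)$. Otherwise $\langle a,b\rangle^2\le1/\ell$. Hence $\|c\|^2\le(1+\epsilon)/2$, while $Q_0\preceq2I$.

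In each case $c^\top Q_0c\le1+\epsilon$. Lemma 6.3 now applies, with $n_0=\Omega(n/\log^2n)$ and $B=\Omega(k/\log^2n)$. ∎

### 6.5 Running Time

The quantum strong exponential time hypothesis (QSETH) states that for each $\delta>0$ there is a clause width for which satisfiability on $v$ variables cannot be decided in quantum time $O(2^{(1/2-\delta)v})$ [ACL+20]. The standard variable-splitting reduction [Wil05] gives the following limitation.

**Proposition 6.6.** *Assume QSETH. For every $\delta>0$, no quantum algorithm finds $\epsilon$-approximate John ellipsoids of sections in time $n^{m/2-\delta}\operatorname{poly}(d,1/\epsilon)$, even for $k=1$.*

*Proof.* Take a bounded-width formula with $v$ variables and $c\ge2$ clauses. Split the variables evenly into $m$ groups. For each assignment to group $j$, give $A_j$ a row consisting of a $1$ followed by the indicators of the clauses that this assignment does not satisfy. Append the rows $e_0/2,\dots,e_c/2$. Then $d=c+1=\operatorname{poly}(v)$ and $n=O(2^{v/m})$, and each row can be computed in time $\operatorname{poly}(v)$.

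Let $V$ be spanned by $Z=c\,e_0^{\otimes m}-\sum_{i=1}^ce_i^{\otimes m}$. The inner product of $Z$ with a product of assignment rows is the number of satisfied clauses. Products involving an appended row give absolute value at most $c/2$.

So the interval $P_V$ has half-length $\|Z\|/c$ if the formula is satisfiable, and at least $\|Z\|/(c-1)$ otherwise. Accuracy $\epsilon=1/(2c)$ distinguishes these cases. The assumed algorithm would decide satisfiability in time $2^{(1/2-\delta/m)v}\operatorname{poly}(v)$. ∎

## 7 Conclusion

The $\widetilde O(\sqrt{nd})$ bound for Kronecker polytopes extends to sections of small codimension, but it fails for symmetric and diagonal matrices. At constant accuracy, general sections take $\widetilde\Theta(n^{m/(m+1)}k^{1/(m+1)})$ queries in the ranges stated above.

Two questions remain. We have not determined the optimal dependence on $\epsilon$. For three or more factors, our bounds also leave open the dimensions between $d^m/\operatorname{polylog}n$ and $d^m/(1+\epsilon/2)$.
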